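\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amsfonts}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{\LARGE \bf Output-Feedback Control using Control Contraction Metrics: Growth Conditions for Separation and their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Manchester and Slotine proposed that a control contraction metric and an observer contraction metric with geodesically convex output level sets together give global exponential tracking by output feedback. We show how this depends on the growth of the multiplier in the observer inequality. If the multiplier is bounded, every trajectory can be tracked with a constant overshoot factor, and no Lipschitz feedback is needed. For every unbounded growth bound, however slow, there is a smooth plant for which no causal controller achieves this. For bounded trajectories and nonlinear overshoot, a growth bound $\omega$ with $\int^\infty\omega^{-1/2}=\infty$ suffices when the observer metric is integrable, as it is for one output. This threshold is sharp for certainty equivalence. For time-invariant data with an integrable control metric, bounded trajectories can be tracked with nonlinear overshoot whatever the growth.
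\end{abstract}

\section{Introduction}

A stabilizing state feedback and a convergent observer need not stabilize a nonlinear plant when they are connected, because the state can escape before the estimate has converged \cite{kkk}. In this paper we ask how much nonlinearity can be tolerated when both designs are certified by contraction metrics \cite{ls98}.

High-gain observers give semiglobal separation results \cite{tp94}, while global output feedback can be impossible if an escape is invisible at the output \cite{mpd}. Global results have been obtained from robustness to measurement errors in strict-feedback systems \cite{fk93}, from growth conditions on cascades \cite{pl01}, and from state-dependent convergence properties of the observer \cite{pa04}.

Control contraction metrics \cite{ms17} and their observer counterparts \cite{sp}, \cite{msdual} are defined by pointwise linear matrix inequalities, each with a scalar multiplier. The main theorem of Manchester and Slotine \cite{ms14} asserts that the resulting controller and observer can always be combined. Its proof takes the control error caused by the estimate to be bounded before the state is known to be bounded. Later results assume a Lipschitz bound at this step \cite{cob}. In particular, the recent theorem of Gokhale, Proskurnikov, Kawano and Bullo \cite[Theorem 3]{gpkb} allows nonlinear input and output maps, but requires contraction in fixed norms and a globally Lipschitz feedback.

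We keep the Riemannian setting of \cite{ms14} and assume no Lipschitz bound on the feedback. Suppose the observer multiplier is at most $\omega(|x|)$. Theorem \ref{thm:main} gives global exponential tracking, at any rate below that of the two inequalities, in four cases:
\begin{itemize}
\item[(a)] $\omega$ is bounded;
\item[(b)] $\int^\infty\omega^{-1/2}=\infty$ and the observer metric is integrable;
\item[(c)] the control metric is integrable, with bounds uniform in time;
\item[(d)] the plant is time-invariant and some output feedback keeps its solutions uniformly bounded, which is also necessary.
\end{itemize}
Case (a) covers all trajectories with a constant overshoot factor. The others cover bounded trajectories with nonlinear overshoot.

Two converse results mark the limits. If $\int^\infty\omega^{-1/2}<\infty$, certainty equivalence can produce finite escape (Theorem \ref{thm:escape}), so the theorem of \cite{ms14} is false as stated. Nor can it be restored by a better controller. For every unbounded $\omega$ there is a plant with constant metrics for which no causal output feedback has a constant overshoot factor (Theorem \ref{thm:imp}). Unlike the examples of \cite{mpd}, this plant is forward complete and has a global exponential observer. The obstruction is a volume bound on how quickly a controller can search.

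\section{Preliminaries}

We consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x,t)+B(t)u,\qquad y=C(t)x,
\end{equation}
with $x\in\RR^n$, $u\in\RR^m$, $y\in\RR^p$ and smooth $f,B,C$. We assume that $CC'$ is bounded and uniformly positive definite, and write $A=\partial f/\partial x$. A \emph{target} is a solution $(x^\star,u^\star)$ on $[0,\infty)$ with continuous $u^\star$. It is \emph{bounded} if $b:=\sup_t|x^\star(t)|<\infty$. Throughout, $r=|x(0)-x^\star(0)|$. This number is unknown to the controller.

An \emph{output feedback} is any causal map from $y$ to a locally bounded measurable $u$ for which the closed loop has a unique solution from each initial state. This includes sampled-data controllers and locally Lipschitz dynamic controllers.

\begin{defin}
An output feedback \emph{tracks} a target with rate $\mu$ if all solutions exist on $[0,\infty)$ and
\[
|x(t)-x^\star(t)|\le\sigma(r)e^{-\mu t},
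\]
where $\sigma$ is nondecreasing and $\sigma(r)\to0$ as $r\to0$. The overshoot is \emph{linear} if $\sigma(r)=Kr$ for a constant $K$.
\end{defin}

Tracking every target with linear overshoot is the property called universal exponential stabilizability in \cite{ms14}.

A smooth metric $G(x,t)$ is \emph{admissible} if $\alpha_1I\le G\le\alpha_2I$, with $\alpha_1>0$, and $G(x+B(t)v,t)=G(x,t)$ for all $v$. We use the same $\alpha_1,\alpha_2$ for all metrics and put
\[
\theta=\sqrt{\alpha_2/\alpha_1},\qquad \LL G=\partial_tG+\partial_fG+A'G+GA .
\]
Geodesics $\gamma(s)$ have constant speed on $[0,1]$. The energy of a minimal geodesic from $x_1$ to $x_2$ is thus the squared distance $d^2$, and the geodesic stays within Euclidean distance $\theta|x_1-x_2|$ of $x_1$. We will use the following standard formula, in which $D^+$ is the upper right time derivative.

\begin{lemma}\label{lem:var}
Let $G$ be admissible, let $\dot x_i=f(x_i,t)+w_i$ at time $t$, and let $\gamma$ be any minimal geodesic from $x_1$ to $x_2$. Then $J=B'G\gamma_s$ is independent of $s$, and
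\begin{align*}
D^+d^2\le{}&\int_0^1\gamma_s'(\LL G)\gamma_s\,ds\\
&+2\langle\gamma_s(1),w_2\rangle_G-2\langle\gamma_s(0),w_1\rangle_G .
\end{align*}
In particular, a term $Bu$ common to $w_1$ and $w_2$ cancels.
\end{lemma}

\begin{proof}
Multiplying the geodesic equation $\frac{d}{ds}(G\gamma_s)=\frac12\nabla_x(\gamma_s'G\gamma_s)$ by $B'$ shows that $J$ is constant. At time $t+h$, the squared distance is at most $o(h)$ plus the energy of $\gamma+h[f(\gamma,t)+(1-s)w_1+sw_2]$. Differentiate at $h=0$. The terms in $\partial_tG$ and $f$ give the integral. The others reduce to boundary terms because $\gamma$ is a geodesic.
\end{proof}

Since $d$ is locally Lipschitz, such inequalities can be integrated along solutions.

\section{Control Contraction Metrics}

Our first hypothesis is the control condition of \cite{ms14}, written for the metric rather than its inverse.

\smallskip
\noindent\textbf{(H1)} There are an admissible $M$, a continuous $\rho_c(x,t)\ge0$ and $\lambda>0$ such that
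\[
\LL M\le-2\lambda M+\rho_cMBB'M .
\]

Invariance of the metric along $B$ is forced when such an inequality is required for all inputs with a multiplier independent of $u$. We write $d_c$ for the distance of $M$. The next lemma is a version of the open-loop result of \cite{ms17}.

\begin{lemma}\label{lem:steer}
Assume (H1). For each target and each initial condition $x(t_0)$ there is an input such that $e^{\lambda t}d_c(x(t),x^\star(t))$ is nonincreasing on $[t_0,\infty)$.
\end{lemma}

\begin{proof}
Put $u=u^\star+v$, and let $\bar\rho$ be the integral of $\rho_c$ along a minimal geodesic from $x^\star$ to $x$. Lemma \ref{lem:var} gives
\[
D^+d_c^2\le-2\lambda d_c^2+\bar\rho|J|^2+2J'v .
\]
The choice $v=-\bar\rho J/2$ cancels the last two terms, and its size is at most some continuous function $\bar v(x,t)$.

We apply the monotone trajectory theorem \cite[Ch.~6]{ac}. It says that if a differential inclusion is continuous with compact convex values, and a locally Lipschitz function has a nonpositive Dini derivative along some allowed velocity at every point, then from every point there is a local solution along which the function is nonincreasing. Take the inclusion given by $|v|\le\bar v$ and the function $e^{2\lambda t}d_c^2$. The resulting bound excludes escape, so the solution continues for all time. The input is recovered measurably by the pseudoinverse of $B$.
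\end{proof}

We fix one such \emph{steering input} for each initial condition, choosing $u^\star$ when $x(t_0)=x^\star(t_0)$.

\begin{defin}
The metric $M$ is \emph{integrable} if there is a smooth $\chi(x,t)\in\RR^m$ with $\chi_x=(B'MB)^{-1}B'M$. It is \emph{uniformly integrable} if, in addition, $B$, $\dot B$ and $(B'B)^{-1}$ are bounded, and $f$ and $F:=\chi_t+\chi_xf$ are Lipschitz in $x$ on bounded sets, uniformly in $t$.
\end{defin}

For time-invariant data the two notions agree. If $B$ has full column rank, constant metrics are integrable. So are all admissible metrics when $m=n-1$, since the form can then be written $d\eta-N(\xi,t)d\xi$ with $\xi$ scalar. A closely related condition is used for state feedback in \cite{gata}.

\section{Observer Contraction Metrics}

Our second hypothesis is the observer condition of \cite{ms14}.

\smallskip
\noindent\textbf{(H2)} There are an admissible $W$ and a continuous $\rho_o(x,t)\ge0$ such that
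\[
\LL W\le-2\lambda W+\rho_oC'C,
\]
and any two points of a level set $\{x:C(t)x=y\}$ are joined by a minimal geodesic of $W$ lying in that set.

\smallskip
We write $d_o$ for the distance of $W$, and put
\[
Q=(CW^{-1}C')^{-1},\qquad H=W^{-1}C'Q .
\]
Then $CH=I$, $H$ is bounded, and $q_1I\le Q\le q_2I$ for positive constants $q_1,q_2$. The columns of $H$ are $W$-orthogonal to the level sets. We call $W$ \emph{integrable} if they span an involutive distribution at each $t$. This always holds if $p=1$ or $W$ is constant.

\subsection{Construction of an Observer}

We use a reduced-order observer in the manner of \cite{sp}, \cite{msdual}. Let $\bar x(0)$ be the Euclidean projection of $x^\star(0)$ onto the measured level set, and let
\begin{equation}\label{eq:obs}
\dot{\bar x}=(I-HC)(f(\bar x,t)+Bu)+H(\dot y-\dot C\bar x),
\end{equation}
with $H$ evaluated at $(\bar x,t)$.

\begin{lemma}\label{lem:obs}
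Assume (H2). For any input, as long as $x$ exists,
\begin{equation}\label{eq:err}
|\bar x(t)-x(t)|\le\theta re^{-\lambda t},\qquad|\bar x(0)-x^\star(0)|\le r .
\end{equation}
\end{lemma}

\begin{proof}
The point $\bar x(0)$ is within $r$ of both $x^\star(0)$ and $x(0)$. Equation \eqref{eq:obs} preserves $C\bar x=y$, so some minimal geodesic from $x$ to $\bar x$ has $C\gamma_s=0$. In Lemma \ref{lem:var}, the multiplier and the terms along $H$ then drop out, leaving $D^+d_o^2\le-2\lambda d_o^2$.
\end{proof}

\subsection{Projection onto the Measurement}

Suppose $W$ is integrable, and fix $t$. Brackets of the columns of $H$ lie in their span and, since $CH=I$, in $\ker C$. They therefore vanish. The columns generate a complete $\RR^p$-action $\Phi_v$ with $C\Phi_v(x)=Cx+v$ and $|\Phi_v(x)-x|\le|v|\sup\|H\|$.

Write $x=\Phi_y(z)$ with $z\in\ker C$. In these global coordinates the metric is
\begin{equation}\label{eq:split}
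\delta_y'Q(y,z)\delta_y+\delta_z'P(z)\delta_z .
\end{equation}
The block $P$ does not depend on $y$. Indeed, $\partial_yP$ represents the second fundamental form of the level sets up to a factor, and these sets are totally geodesic by (H2). Such splittings are studied in \cite[Part III]{sp}.

The map $z=\pi(x,t)$ satisfies $\pi_xH=0$. Hence \eqref{eq:obs} can be run without $\dot y$, as $\dot{\bar z}=\pi_t+\pi_x(f+Bu)$ evaluated at $\bar x=\Phi_y(\bar z)$.

\begin{lemma}\label{lem:proj}
Assume (H2) with $W$ integrable. Let $\gamma$ be a minimal geodesic from $\xi$ to $x$, and put $v=C(x-\xi)$. Then
\begin{align}
\int_0^1|C\gamma_s|^2ds&\le\frac{q_2}{q_1}|v|^2,\label{eq:hor}\\
d_o(\Phi_v(\xi),x)^2&\le d_o(\xi,x)^2-q_1|v|^2.\label{eq:pyth}
\end{align}
\end{lemma}

\begin{proof}
Let $d_P$ be the $P$-distance between the $z$-coordinates of $\xi$ and $x$. Compare $\gamma$ with the path that is linear in $y$ and a minimal geodesic in $z$. By \eqref{eq:split},
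\[
d_P^2+q_1\int_0^1|C\gamma_s|^2ds\le d_o(\xi,x)^2\le d_P^2+q_2|v|^2 .
\]
This gives \eqref{eq:hor}. The integral is at least $|v|^2$, and $d_o(\Phi_v(\xi),x)\le d_P$. This gives \eqref{eq:pyth}.
\end{proof}

\section{Separation of Observer and Controller Design}

We begin with robustness to estimation errors. The dominating gain used here follows an idea of \cite{fk93}. Let $M$ be uniformly integrable, and let $\ell(R)$ be the Lipschitz constant of $F$ on $|x|\le R$. Choose a smooth $\kappa(x)\ge2\lambda+\ell(2|x|)$ and, suppressing $t$, set
\begin{equation}\label{eq:fb}
u=u^\star+F(x^\star)-F(\bar x)-\kappa(\bar x)\bigl(\chi(\bar x)-\chi(x^\star)\bigr).
\end{equation}

\begin{theorem}\label{thm:iss}
Assume (H1) with $M$ uniformly integrable. Let the target be bounded and $0\le\mu<\lambda$. Apply \eqref{eq:fb} to $\dot x=f+Bu+w$, with any measurable estimate $\bar x$. There is a nondecreasing function $K$ with the following property. If $|\bar x-x|+|w|\le\varepsilon e^{-\mu t}$ while the solution exists, then it exists for all time and
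\[
|x(t)-x^\star(t)|\le K(r+\varepsilon)\,\bigl(re^{-\lambda t}+\varepsilon e^{-\mu t}\bigr).
\]
\end{theorem}

\begin{proof}
Put $\eta=\chi(x)-\chi(x^\star)$. Since $\chi_xB=I$,
\[
\dot\eta=-\kappa\eta+F(x)-F(\bar x)+\kappa(\chi(x)-\chi(\bar x))+\chi_xw .
\]
Both $x$ and $\bar x$ have norm at most $\max(2|\bar x|,2\varepsilon)$, so $|F(x)-F(\bar x)|\le(\kappa+\ell(2\varepsilon))|x-\bar x|$. As $\chi_x$ is bounded and $\kappa\ge2\lambda$,
\[
D^+|\eta|\le-\kappa\bigl(|\eta|-K_1\varepsilon e^{-\mu t}\bigr),
\]
with $K_1$ nondecreasing in $\varepsilon$. Since $\kappa\ge2\lambda\ge2\mu$, comparison gives
\begin{equation}\label{eq:eta}
|\eta(t)|\le|\eta(0)|e^{-2\lambda t}+2K_1\varepsilon e^{-\mu t}.
\end{equation}
No bound on $x$ has been used.

Next put $x^\circ=x^\star+B\eta$, so that $\chi(x^\circ)=\chi(x)$. The map $\xi\mapsto\xi-B(\chi(\xi)-\chi(x))$ retracts $\RR^n$ onto this level set of $\chi$. It leaves the value of $M$ unchanged, and its derivative is an $M$-orthogonal projection, so it does not increase energy. Hence some minimal geodesic from $x^\circ$ to $x$ lies in the level set and has $J=0$.

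In Lemma \ref{lem:var}, the multiplier and all terms along $B$ now vanish. Thus $D=d_c(x,x^\circ)$ satisfies, almost everywhere,
\[
\dot D\le-\lambda D+\sqrt{\alpha_2}\bigl(|f(x^\circ)-f(x^\star)|+|\dot B\eta|+|w|\bigr).
\]
By \eqref{eq:eta}, $x^\circ$ stays in a ball determined by $r+\varepsilon$. The bracket is therefore at most $K_2|\eta|+|w|$, with $K_2$ nondecreasing in $r+\varepsilon$. Both $|\eta(0)|$ and $D(0)$ are at most constant multiples of $r$. Integrating and using $|x-x^\star|\le D/\sqrt{\alpha_1}+|B\eta|$ gives the estimate, which also excludes escape.
\end{proof}

A \emph{growth bound} is a continuous nondecreasing function $\omega:[0,\infty)\to[1,\infty)$. The main result follows.

\begin{theorem}\label{thm:main}
Assume (H1), (H2) and $\rho_o(x,t)\le\omega(|x|)$ for a growth bound $\omega$. Let $0<\mu<\lambda$.
\begin{itemize}
\item[(a)] Suppose $\omega$ is bounded or, more generally, $\LL G\le2LG$ for some admissible $G$ and constant $L\ge0$. Then every target can be tracked with rate $\mu$ and linear overshoot, with $K$ independent of the target.
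\item[(b)] Suppose $W$ is integrable and
\begin{equation}\label{eq:osg}
\int_0^\infty\frac{d\tau}{\sqrt{\omega(\tau)}}=\infty .
\end{equation}
Then every bounded target can be tracked with rate $\mu$.
\item[(c)] Suppose $M$ is uniformly integrable. Then every bounded target can be tracked with rate $\mu$.
\item[(d)] Suppose the plant is time-invariant. Then a bounded target can be tracked with rate $\mu$ if and only if some output feedback achieves $|x(t)|\le\Gamma_0(|x(0)|)$ for all $t\ge0$ and all $x(0)$, with $\Gamma_0$ nondecreasing.
\end{itemize}
\end{theorem}

\begin{proof}
Below, $c$ denotes constants and $\Gamma$ denotes finite nondecreasing functions of $r$. Both may change from line to line. The observer \eqref{eq:obs} runs at all times.

\emph{Part (a).} If $\omega$ is bounded we may take $G=W$. We steer a model and treat its corrections as disturbances, as is done in output-feedback predictive control \cite{kma}. On each interval $[k,k+1)$, apply the steering input for the initial condition $\bar x(k)$. Let $\hat x$ be the solution of \eqref{eq:sys} from $\bar x(k)$ under that input.

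By Lemma \ref{lem:var} for $G$ and \eqref{eq:err}, on this interval
\[
|\hat x(t)-x(t)|\le\theta^2e^Lre^{-\lambda k}.
\]
So $x$ does not escape, and $D_k=d_c(\bar x(k),x^\star(k))$ satisfies $D_{k+1}\le e^{-\lambda}D_k+cre^{-\lambda k}$. Suppose the scheme is started at an integer time $T$. Iterating, and using $(1+t)e^{-\lambda t}\le ce^{-\mu t}$, we find that both $|x(t)-x^\star(t)|$ and $|\bar x(t)-x^\star(t)|$ are at most
\begin{equation}\label{eq:samp}
\theta e^{-\lambda(t-T)}|\bar x(T)-x^\star(T)|+\Lambda re^{-\mu t}.
\end{equation}
Here $\Lambda$ depends only on $\alpha_1,\alpha_2,L,\lambda,\mu$. Taking $T=0$ gives $K=\theta+\Lambda$.

\emph{Part (b).} We now correct the model by projection, and only when the output requires it. Fix $\nu$ with $\lambda<\nu<2\lambda-\mu$. Start from $\hat x(0)=x^\star(0)$ and define
\[
R=|\hat x|+\theta|\hat x-\bar x|,\qquad \delta=\frac{e^{-\nu t}}{\sqrt{\omega(2R)}} .
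\]
Whenever $|y-C\hat x|\ge\delta$, reset $\hat x$ to $\Phi_{y-C\hat x}(\hat x)$. Between resets, drive both model and plant with the steering input for the model's latest initial condition. Let $t_k$ be the reset times and $\epsilon_k$ the value of $|y-C\hat x|$ just before each reset. A reset makes this mismatch zero, so the $t_k$ increase strictly. The estimates below hold as long as the solution exists and finitely many resets have occurred.

We first bound the energy of the resets. A minimal geodesic from $\hat x$ to $x$ lies in the ball of radius $R+\theta^2r$ about the origin, where $\rho_o\le\omega(2R)\,\omega(2\theta^2r)$. Put $E=d_o(\hat x,x)^2$. Between resets, Lemma \ref{lem:var} and \eqref{eq:hor} give
\[
D^+E\le-2\lambda E+\frac{q_2}{q_1}\omega(2\theta^2r)e^{-2\nu t}.
\]
At a reset, $E$ falls by at least $q_1\epsilon_k^2$, by \eqref{eq:pyth}. Since $\nu>\lambda$,
\begin{equation}\label{eq:budget}
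e^{2\lambda t}E(t)+q_1\sum_{t_k\le t}e^{2\lambda t_k}\epsilon_k^2\le\Gamma .
\end{equation}

Next we bound $D=d_c(\hat x,x^\star)$. It starts at zero, decays at rate $\lambda$ between resets, and rises by at most $c\epsilon_k$ at $t_k$. By \eqref{eq:err} and \eqref{eq:budget}, $|\hat x-\bar x|\le\Gamma$. Since the target is bounded, $2R\le c_1D+\Gamma_1(r)$ for a constant $c_1$ and a nondecreasing $\Gamma_1$. Define
\[
\Omega(D)=\int_0^D\omega(c_1\tau+\Gamma_1)^{-1/2}d\tau .
\]
This function is increasing and concave, and it is unbounded by \eqref{eq:osg}. At $t_k$ its value rises by at most
\[
\frac{c\,\epsilon_k}{\sqrt{\omega(2R)}}=c\,\epsilon_k\delta e^{\nu t_k}\le c\,e^{2\lambda t_k}\epsilon_k^2,
\]
with $R$ and $\delta$ taken before the reset. By \eqref{eq:budget}, $\Omega(D)\le\Gamma$, and hence $D\le\Gamma$.

It follows that $x$ and $R$ are bounded and that $\epsilon_k\ge e^{-\nu t_k}/\Gamma$. Then \eqref{eq:budget} permits only finitely many resets in bounded time, so the solution is complete. It also gives $\sum_ke^{(2\lambda-\nu)t_k}\epsilon_k\le\Gamma$. As $2\lambda-\nu<\lambda$,
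\[
D(t)\le c\sum_{t_k\le t}e^{-\lambda(t-t_k)}\epsilon_k\le\Gamma e^{-(2\lambda-\nu)t}.
\]
With \eqref{eq:budget}, this yields $|x-x^\star|\le\Gamma e^{-(2\lambda-\nu)t}$.

It remains to consider small $r$. Before the first reset, $\hat x=x^\star$ and $u=u^\star$. Fix $T$. By continuous dependence, there is no reset on $[0,T]$ for small $r$, and $x\to x^\star$ uniformly there as $r\to0$. For $t\ge T$ and $r\le1$, we have $e^{\mu t}|x-x^\star|\le\Gamma(1)e^{-(2\lambda-\nu-\mu)T}$. Since $T$ is arbitrary, $\sigma(r)\to0$.

\emph{Part (c).} Apply Theorem \ref{thm:iss} with $w=0$ and $\varepsilon=\theta r$.

\emph{Part (d).} Necessity holds because a feedback that tracks a bounded target has the stated property. For sufficiency we switch between two modes, in the spirit of \cite{pt11}.

The \emph{tracking mode} is the scheme of part (a), started at an integer time $T$. While $|x|,|\bar x|\le S$, the model and the geodesics joining it to $x$ stay in a ball determined by $S$ and $b$. On this ball $\LL W\le2LW$ for some $L$. So \eqref{eq:samp} holds with a nondecreasing $\Lambda=\Lambda(S)$ that is independent of $r$ and $T$.

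Put $e_T=\theta|\bar x(T)-x^\star(T)|$. Begin tracking at $T=0$, and abort a tracking phase when $|\bar x-x^\star|$ reaches $e_T+1$. After an abort, start the bounding feedback afresh. Resume tracking at the first later integer $T$ with
\[
\Lambda(b+e_T+2)\le e^{\mu T/2}.
\]
Such a time exists because $\bar x$ is bounded in this mode.

Let $T_0>0$ satisfy $\theta re^{-\mu T_0/2}<1$. In a tracking phase with $T\ge T_0$, \eqref{eq:err} gives $|x|,|\bar x|\le b+e_T+2$. Then \eqref{eq:samp} gives $|\bar x-x^\star|<e_T+1$, so this phase is never aborted. There are thus at most $T_0+1$ aborts. In each phase of either mode, $|x|$ is bounded in terms of $r$ and its value at the start of the phase. Hence $|x|,|\bar x|\le\Gamma_2(r)$ for all time, with $\Gamma_2$ nondecreasing.

By \eqref{eq:samp}, an abort at time $t$ requires $\Lambda(\Gamma_2)re^{-\mu t}\ge1$. For small $r$ there is no abort, and \eqref{eq:samp} gives a bound linear in $r$. For any $r$, this inequality and the resumption rule show that the last tracking phase begins by time $\Gamma$. Then \eqref{eq:samp} gives $|x-x^\star|\le\Gamma e^{-\mu t}$.
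\end{proof}

No growth condition is placed on $\rho_c$. Parts (a), (c) and (d) use geodesic convexity only through \eqref{eq:err}. It can be dropped there if any other continuous estimate satisfying \eqref{eq:err} is available.

\section{Limits of Separation}

\subsection{Certainty Equivalence}

Condition \eqref{eq:osg} admits $\omega(\tau)\sim\tau^2\log^2\tau$, but not $\tau^{2+\varepsilon}$. It cannot be weakened for controllers that simply apply the state-feedback design to an estimate. For $M=I$ and the zero target, the controller of \cite{ms14} is
\begin{equation}\label{eq:ce}
u=-\frac12\Bigl(\int_0^1\rho_c(s\hat x)\,ds\Bigr)B'\hat x .
\end{equation}

\begin{theorem}\label{thm:escape}
Let $\omega$ be a growth bound that violates \eqref{eq:osg}. There is a time-invariant plant with $n=2$, $m=p=1$ and $f(0)=0$ that satisfies (H1) and (H2) with $M=W=I$ and $\rho_c=\rho_o\le\omega(|x|)$, and for which \eqref{eq:ce} produces finite escape. This happens with the observer of \cite{ms14} started at the origin, and also with the convergent observer \eqref{eq:obs}.
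\end{theorem}

\begin{proof}
Let $1/\varphi$ be the convolution of $\omega(\max(y,0))^{-1/2}$ with a smooth probability density supported in $[0,1]$. Then $1/\varphi$ is smooth, positive, nonincreasing, Lipschitz and integrable on $[0,\infty)$, and $\varphi^2\le\omega(|y|)$. Consequently $0\le\varphi_y\le c\varphi^2$, and $\varphi(y)/y\to\infty$ as $y\to\infty$. With $k(z)=\varepsilon z^2/(1+z^2)$, consider
\[
\dot y=-y+\varphi(y)k(z)+u,\qquad\dot z=-z .
\]
By a Schur complement, both inequalities hold with $\lambda=1/2$ and $\rho=2\varphi_yk+\varphi^2k_z^2$. For small $\varepsilon>0$, $\rho\le\omega(|x|)$.

Both observers correct only along $C'$, so the estimate of $z$ remains zero. Since $\rho$ vanishes on $z=0$, \eqref{eq:ce} gives $u=0$. Take $z(0)=3$, so that $k\ge\varepsilon/2$ on $[0,1]$. For large $y(0)$ we have $\dot y\ge\varepsilon\varphi/4$ and $\int_{y(0)}^\infty dy/\varphi<\varepsilon/4$. Thus $y$ escapes before $t=1$.
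\end{proof}

The same example defeats the scheme of Theorem \ref{thm:main}(b) if $u=0$ is chosen as the steering input on $z=0$. The polynomial choice $\varphi=y^3$, $k=z^2$ also escapes, with the sum-of-squares multiplier $6y^2z^2+4y^6z^2$. These plants are nevertheless stabilized by Theorem \ref{thm:main}(c).

\subsection{Arbitrary Causal Controllers}

The next result shows that the bounded growth bounds are exactly those that guarantee linear overshoot. It also shows that (H1) and (H2) alone do not guarantee that stability can be achieved.

\begin{theorem}\label{thm:imp}
There are smooth, forward complete plants on $\RR^7$, with $f(0,t)=0$, that satisfy (H1) and (H2) with constant $B,C,M,W$ and have the following properties.
\begin{itemize}
\item[(i)] For any unbounded growth bound $\omega$, the plant can be chosen time-invariant with $\rho_c,\rho_o\le c\,\omega(|x|)$, so that no output feedback and constant $K$ give $|x(t)|\le K|x(0)|$ for all $t$ and $x(0)$.
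\item[(ii)] If the multipliers may grow with time, a time-varying plant can be chosen so that no output feedback makes the origin Lyapunov stable.
\end{itemize}
\end{theorem}

Both plants have state $x=(s,v,q)\in\RR^3\times\RR^3\times\RR$, output $y=(v,q)$, and the forward complete cascade form
\begin{equation}\label{eq:needle}
\dot s=-s-g(v,t),\quad\dot v=u,\quad\dot q=-q+h(s,v,t).
\end{equation}
The variable $q$ grows quickly until $s$ enters a small ball, and until then the output carries no information about $s$.

\begin{lemma}\label{lem:search}
For each $c_0>0$ there is $j_0\ge3$ such that the following holds for $j\ge j_0$ and $a>0$. Suppose that for $t\in[0,1]$, $|v|\le j^5a$ and $|s|\le3j^5a$,
\[
|g|\le c_0j^{12}a,\qquad h=h_0(t)\ \text{ whenever }|s|\ge2a,
\]
where $h_0\ge0$, and $h_0(t)\ge j^6a$ for $t\ge1/j$. Then no output feedback keeps $|x|\le j^5a$ on $[0,1]$ for all initial states $(s_0,0,0)$ with $|s_0|\le j^4a$.
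\end{lemma}

\begin{proof}
Suppose one does. For $s_0$ in the shell $2a<|s_0|\le j^4a$, let $\tau(s_0)$ be the first time at which $|s|=2a$. Then $\tau(s_0)\le3/j$, since otherwise
\[
q(3/j)\ge j^6a(1-e^{-2/j})>j^5a .
\]

Take two points $s_0,\tilde s_0$ of the shell, and drive the plant from $\tilde s_0$ with the closed-loop input belonging to $s_0$. The two solutions have the same $v$, and their $s$-components differ by at most $2j^4a$. They therefore have the same $q$ until one of them reaches $|s|=2a$. By causality and uniqueness, the second solution is the closed-loop solution from $\tilde s_0$ up to that time.

Hence there is a single function $v(t)$ that each closed-loop solution follows up to its own time $\tau(s_0)$. On that interval,
\[
s(t)=e^{-t}(s_0-\zeta(t)),\qquad\zeta(t)=\int_0^te^{\xi}g(v(\xi),\xi)\,d\xi .
\]
The curve $\zeta$ has length at most $9c_0j^{11}a$, and it passes within $6a$ of every point of the shell. So the shell is covered by at most $9c_0j^{11}+1$ balls of radius $7a$. Comparing volumes gives $j^{12}-8\le343(9c_0j^{11}+1)$, which is false for large $j$.
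\end{proof}

\emph{Proof of Theorem \ref{thm:imp}:}
We first show that \eqref{eq:needle} satisfies (H1) and (H2) whenever
\begin{equation}\label{eq:key}
((h_s+h_v)\xi)^2\le\xi'g_v\xi\quad\text{for all }\xi\in\RR^3 .
\end{equation}
Take $W=I$ and $\delta'M\delta=|\delta_s|^2+|\delta_v-\delta_s|^2+\delta_q^2$. If $C\delta=0$, then $\delta'WA\delta=-|\delta|^2$. If $B'M\delta=0$, then $\delta_v=\delta_s$ and
\begin{align*}
\delta'MA\delta&=-|\delta_s|^2-\delta_s'g_v\delta_s-\delta_q^2+\delta_q(h_s+h_v)\delta_s\\
&\le-\tfrac34\delta'M\delta .
\end{align*}
Completing squares in the remaining directions gives both inequalities with $\lambda=1/2$ and $\rho_c=\rho_o=c(1+\|A\|^2)$, for an absolute constant $c$. The level sets are convex because $W$ is constant.

Choose a smooth $\beta:\RR^3\to[0,1]$ equal to one for $|v|\le1/2$ and zero for $|v|\ge1$. Let $\Psi(v)=\psi(|v|)v/|v|$, where $\psi$ is smooth and nondecreasing, vanishes on $[0,1/4]$, is constant on $[2,\infty)$, and has positive derivative on $[1/2,1]$. The Jacobian $\Psi_v$ is bounded and symmetric. Its eigenvalues are the derivative of $\psi$ and $\psi/|v|$. After scaling $\psi$ we therefore have $\Psi_v\ge|\nabla\beta|^2I$. Define
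\begin{align*}
g^{j,a}(v)&=j^{12}a\,\Psi(v/a),\\
h^{j,a}(s,v)&=j^6a\bigl[1-\beta(v/a)\,\beta((v-s)/a)\bigr].
\end{align*}
Both vanish when $|s|,|v|\le a/4$, and $h^{j,a}=j^6a$ when $|s|\ge2a$. Moreover,
\[
h^{j,a}_s+h^{j,a}_v=-j^6\beta((v-s)/a)\,\nabla\beta(v/a)' .
\]
So this pair satisfies \eqref{eq:key}, and the left side of \eqref{eq:key} is supported in $a/2\le|v|\le a$.

For (i), choose $a_j>0$ with $a_{j+1}\ge12j^5a_j$ and $\omega(a_j/4)\ge j^{26}$. Let
\[
g=\sum_{j\ge1}g^{j,a_j},\qquad h=\sum_{j\ge1}h^{j,a_j}.
\]
The sums are locally finite, and \eqref{eq:key} holds because the supports just described are disjoint. The plant is linear for $|x|<a_1/4$. For $a_j/4\le|x|<a_{j+1}/4$ we have $\|A\|\le cj^{13}$. Hence $\rho_c,\rho_o\le c\,\omega(|x|)$.

In the region of Lemma \ref{lem:search} with $a=a_j$, only the first $j$ terms are nonzero. The hypotheses of the lemma hold with $c_0=2\sup|\Psi|$ and $h_0=\sum_{i\le j}i^6a_i$. Taking $j\ge\max(K,j_0)$ proves (i).

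For (ii), choose increasing integers $j_i\ge j_0$ such that, with $a_i=j_i^{-5}$, we have $e^{2i}/j_i\le a_{i-1}/4$ for $i\ge2$. Let $b_i(t)\in[0,1]$ be smooth, supported in $[2i,2i+2]$, and equal to one on $[2i+1/j_i,2i+1]$. Put
\[
g=\sum_{i\ge1}b_i(t)g^{j_i,a_i},\qquad h=\sum_{i\ge1}b_i(t)h^{j_i,a_i}.
\]
At most one term is active at a time and $b_i^2\le b_i$, so \eqref{eq:key} holds.

A feedback that makes the origin stable must respond to $y=0$ with $u=0$. From $(s_0,0,0)$ with $|s_0|\le e^{2i}/j_i$, the output then remains zero until time $2i$. At that time these solutions fill the ball $|s|\le j_i^4a_i$. By Lemma \ref{lem:search}, shifted to $[2i,2i+1]$, one of them reaches $|x|>j_i^5a_i=1$. Since $e^{2i}/j_i\to0$, the origin is not stable. \hfill\QED

\section{Simplification for Constant Metrics}

Suppose the plant is time-invariant, $B$ has full column rank, and $M$ and $W$ are constant. With $N=(B'MB)^{-1}B'M$, the controller of Theorem \ref{thm:main}(c) is
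\begin{align*}
\dot{\bar z}&=(I-HC)(f(\bar x)+Bu),\qquad\bar x=\bar z+Hy,\\
u&=u^\star+N(f(x^\star)-f(\bar x))-\kappa(\bar x)N(\bar x-x^\star),
\end{align*}
where $\bar z\in\ker C$. It has order $n-p$ and uses neither geodesics nor multipliers.

If $f$ is a polynomial of degree $k$, we may take $\kappa=c(1+|\bar x|^2)^{\lfloor k/2\rfloor}$ with $c$ large enough. Any constant metrics found by sum-of-squares programming, as in \cite{ms14}, thus give a polynomial controller that tracks all bounded targets globally.

\section{Application Example: Jet Engine Surge}

The example in \cite{ms14} is the reduced Moore--Greitzer model \cite{kkk},
\[
\dot\phi=-\psi-\tfrac32\phi^2-\tfrac12\phi^3,\qquad\dot\psi=\phi+u,\qquad y=\psi .
\]
Here $A_{11}=-3\phi-\frac32\phi^2\le\frac32$. Given $\lambda>0$, choose $k>\lambda+\frac32$ and set
\begin{align*}
\delta'M\delta&=\delta_\phi^2+(\delta_\psi-k\delta_\phi)^2,\\
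\delta'W\delta&=(\delta_\phi-k\delta_\psi)^2+\delta_\psi^2 .
\end{align*}
On $B'M\delta=0$ we have $\delta'MA\delta=(A_{11}-k)\delta'M\delta$. The same identity holds for $W$ on $C\delta=0$. Completing squares gives (H1) and (H2), so the polynomial controller above applies.

Although $f$ is not globally Lipschitz, $A+A'\le3I$. Theorem \ref{thm:main}(a) therefore applies with $G=I$. Its sampled controller tracks every target, bounded or not, at any prescribed rate and with linear overshoot.

\section{Conclusions}

Under the two metric hypotheses, a growth bound on the observer multiplier guarantees tracking with linear overshoot exactly when it is bounded. For bounded targets and nonlinear overshoot, it is enough to have \eqref{eq:osg} with an integrable observer metric, or a uniformly integrable control metric.

Some limitations remain. The controllers of Theorem \ref{thm:main}(a), (b) and (d) use sampling or resets and require steering inputs to be computed. The observer \eqref{eq:obs} uses $\dot y$ when $W$ is not integrable. Finally, we have not determined whether the boundedness condition in Theorem \ref{thm:main}(d) always holds for time-invariant data with a bounded target.

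\end{document}
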